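\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Reach or Waste:\\ A Short Proof of the Optimal Screening Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs that distribute aid by predicted risk can often verify the needs of only a small share of the population. Cortes-Gomez, Dulce Rubio, Pati\~no and Wilder showed that the best such program serves the highest-risk units without verification and screens the band of units just below them. Their proof combines three exchange arguments with implicit differentiation of the budget constraints. We give a proof that consists of two one-line inequalities and the intermediate value theorem. A competing policy that makes fewer direct allocations \textit{reaches} fewer vulnerable units, and one that makes more \textit{wastes} more of the budget, so in neither case does it do better. The equality case gives uniqueness. The proof uses no derivatives or Lagrange multipliers and holds for every continuous risk distribution. With random tie-breaking, it gives an optimal policy for every risk distribution.
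\end{abstract}

\section{Introduction}

A social program or a demining agency usually knows how likely each household or plot of land is to need its help, but not whether it does. It can act on the prediction and accept that some resources will go to the wrong place, or it can send someone to check. Both the resource and the capacity to check are limited.

Cortes-Gomez et al.~\cite{cortes2026} solved the resulting optimization problem. Their main theorem states that the optimal policy has two risk thresholds: units above the upper one receive the resource directly, units between the two are screened, and the rest are left out. The difficulty is that the two decisions are coupled. Moving the screening set changes the number of confirmed cases, which changes the budget left for direct allocation, which moves the upper threshold. The original proof tracks this feedback through a sequence of local modifications of the policy.

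We avoid the feedback by putting a single question to any competing policy: \textit{does it make more or fewer direct allocations than the two-threshold policy?} If it makes fewer, then it screens or serves fewer units in total, and their risks are at best the highest in the population. If it makes more, then it hands more of the resource to units that do not need it, and less is left for those that do. Each case uses just one of the two budgets and just one of the two thresholds (Figure~\ref{fig:nested}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
  \draw[fill=gray!20]   (0,1.8) rectangle (5,2.4);
  \draw[fill=orange!30] (5,1.8) rectangle (7,2.4);
  \draw[fill=green!30]  (7,1.8) rectangle (10,2.4);
  \node at (2.5,2.1) {\small Leave out};
  \node at (6,2.1)   {\small Screen};
  \node at (8.5,2.1) {\small Allocate directly};
  \node[anchor=east] at (-0.2,2.1) {\small Policy:};

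  \draw (0,1.0) rectangle (5,1.6);
  \draw[fill=blue!15] (5,1.0) rectangle (10,1.6);
  \node at (7.5,1.3) {\small $R^*=1$};
  \node[anchor=east] at (-0.2,1.3) {\small Determines value:};

  \draw (0,0.2) rectangle (7,0.8);
  \draw[fill=green!30] (7,0.2) rectangle (10,0.8);
  \node at (8.5,0.5) {\small $D^*=1$};
  \node[anchor=east] at (-0.2,0.5) {\small Determines waste:};

  \draw[thick] (0,0) -- (10,0);
  \foreach \x in {0,5,7,10}{\draw (\x,0) -- (\x,-0.12);}
  \node at (0,-0.38)  {\small $0$};
  \node at (5,-0.38)  {\small $q_\alpha$};
  \node at (7,-0.38)  {\small $q_\beta$};
  \node at (10,-0.38) {\small $1$};
\end{tikzpicture}
\caption{On the risk axis, the screening band is the difference of two upper intervals: the reached units $R^*$ and the directly allocated units $D^*$. The proof compares a competitor with these two intervals and never with the band itself.}
\label{fig:nested}
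\end{figure}

This paper makes two contributions:
\begin{itemize}
  \item We give a short, self-contained proof of Theorem~1 of \cite{cortes2026}. It covers the existence of the thresholds, the optimality of the policy, and its uniqueness. It does not assume that an optimal policy exists or that the risk has a density.
  \item We show that the same two inequalities handle tied risk scores and yield diminishing returns in both budgets jointly.
\end{itemize}

\section{Related work}

The model and the theorem are due to Cortes-Gomez et al.~\cite{cortes2026}, whose proof is the only earlier one we know. It uses one exchange argument to place screened units below directly allocated ones, a second to make direct allocation a threshold rule, and a third to exclude gaps in the screening set. It then slides the band upward and differentiates the value along the budget constraints, using a positive density. We need neither the ordering, nor the absence of gaps, nor the differentiation as intermediate steps. We keep only the fact behind the second exchange, which is the one-line inequality of Neyman and Pearson~\cite{neyman1933}, also known as the bathtub principle~\cite[Theorem~1.14]{lieb2001}.

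Testing at intermediate risk is an older idea. It appears in the clinical thresholds of Pauker and Kassirer~\cite{pauker1980} and, under a cap on the number of tests, in the tripartite rules of Liu et al.~\cite{liu2013}. Cai et al.~\cite{cai2020} compute screening and allocation policies under a shared budget by solving a family of linear programs. Our description of a three-way decision by two nested binary rules is also familiar from abstaining classifiers~\cite{pietraszek2005}.

The standard tool for problems with several integral constraints is the multiplier form of the Neyman--Pearson lemma~\cite{dantzig1951}; Cerulli~\cite{cerulli2026} recently used Lagrangian duality for allocation under budget and coverage constraints. Applied here, that method would require finding a shadow price for each budget and then comparing the three priced actions at every risk level. Our argument replaces these steps by the sign of one number. Section~\ref{sec:value} shows how the prices can be recovered from it afterwards.

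\section{Setup: Reach and Waste in Two-Stage Allocation}

We use the model of \cite{cortes2026}. A unit has observed covariates $X$ and a hidden vulnerability status $Y\in\{0,1\}$. Its risk is $\mu=\PP(Y=1\mid X)$, with distribution function $F$ and quantile function $F^{-1}(u)=\min\{x: F(x)\geq u\}$ for $u\in(0,1)$. A \textit{policy} is a pair $(S,T)$ of measurable $\{0,1\}$-valued functions of $X$. A unit with $S=1$ is screened and receives the resource exactly when $Y=1$. A unit with $S=0$ receives it exactly when $T=1$. Given a screening budget $\alpha$ and an allocation budget $\beta$, the problem is
\begin{equation}
\label{eq:problem}
\begin{aligned}
\max_{S,T}\quad & V=\EE[SY+(1-S)TY]\\
\text{subject to}\quad & \EE[S]\leq\alpha,\qquad \EE[SY+(1-S)T]\leq\beta.
\end{aligned}
\end{equation}

\paragraph{Reach.} Let $D=(1-S)T$ indicate direct allocation, and let $R=S+D\in\{0,1\}$ indicate that a unit is \textit{reached}, that is, screened or directly allocated. A vulnerable unit is served exactly when it is reached. Conditioning on $X$, the objective and the screening constraint become
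\begin{equation}
\label{eq:reach}
V=\EE[\mu R],\qquad \EE[R]\leq\alpha+\EE[D].
\end{equation}

\paragraph{Waste.} The amount of resource spent is $\EE[\mu S+D]=\EE[\mu R]+\EE[(1-\mu)D]$. The last term is the \textit{waste}, the amount given to units with $Y=0$. The allocation constraint therefore reads
\begin{equation}
\label{eq:waste}
V\leq\beta-\EE[(1-\mu)D].
\end{equation}
A table of symbols is given in Appendix~\ref{app:notation}.

\section{Optimal Allocation with Screening}

We recall the inequality that solves the problem without screening, and then apply it twice to solve the problem with screening. Appendix~\ref{app:proofs} contains the complete proofs.

\subsection{Single-Threshold Rules}

\begin{proposition}[Threshold Inequality \cite{neyman1933}]
\label{prop:threshold}
Let $q\in[0,1]$, and let $A$ and $A^*$ be $\{0,1\}$-valued random variables with $A^*=1$ on $\{\mu>q\}$ and $A^*=0$ on $\{\mu<q\}$. Then
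\[
\EE[\mu(A^*-A)]\geq q\,\EE[A^*-A],
\]
and equality forces $A=A^*$ almost surely on $\{\mu\neq q\}$.
\end{proposition}

In particular, the units above a threshold include at least as many vulnerable units as any group of equal or smaller size chosen from the covariates.

\subsection{The Optimal Screening Band}

\begin{theorem}[Optimal Screening; cf.\ {\cite[Theorem~1]{cortes2026}}]
\label{thm:main}
Suppose that $0<\alpha<\beta$, that $\alpha+\beta<1$, and that $F$ is continuous. There exist thresholds $0<q_\alpha<q_\beta<1$ with
\begin{equation}
\label{eq:budgets}
F(q_\beta)-F(q_\alpha)=\alpha,\qquad \int_{q_\alpha}^{q_\beta}x\,dF(x)+1-F(q_\beta)=\beta.
\end{equation}
For any such thresholds, the policy
\[
S^*=\one\{q_\alpha\leq\mu\leq q_\beta\},\qquad T^*=\one\{\mu>q_\beta\}
\]
solves \eqref{eq:problem}, and every solution $(S,T)$ has $S=S^*$ and $(1-S)T=T^*$ almost surely. If the risk has full support on $[0,1]$, the thresholds are unique.
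\end{theorem}

\begin{proof}[Proof sketch]
We construct the policy first and then compare it with an arbitrary competitor.

\textit{Step 1: Some band exhausts both budgets.} Allocate directly to the top fraction $d$ of the population and screen the next fraction $\alpha$. This spends between $d$ and $d+\alpha$, so by continuity it spends exactly $\beta$ for some $d\in[\beta-\alpha,\beta]$.

\textit{Step 2: Every competitor reaches less or wastes more.} Let $V^*$ be the value of this policy, and let $\Delta$ be the competitor's mass of direct allocations minus $d$. Proposition~\ref{prop:threshold}, combined with \eqref{eq:reach} and with \eqref{eq:waste}, gives
\[
V^*-V\geq-q_\alpha\Delta\qquad\text{and}\qquad V^*-V\geq(1-q_\beta)\Delta.
\]
One of the two right-hand sides is nonnegative.

\textit{Step 3: Equality determines the policy.} If $V=V^*$, then $\Delta=0$ and both uses of Proposition~\ref{prop:threshold} are equalities.
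\end{proof}

The values of $T$ on screened units do not enter \eqref{eq:problem}, so no stronger form of uniqueness is possible.

\begin{remark}
The statement in \cite{cortes2026} mentions only full support, and its proof also uses a positive density. Continuity of $F$ is weaker than the existence of a density, and some such condition is necessary. The risk distribution $0.1\,\mathrm{Unif}[0,1]+0.9\,\delta_{1/2}$ has full support, but every increment of its distribution function is at most $0.05$ or at least $0.9$. Hence \eqref{eq:budgets} has no solution for $\alpha=0.2$ and $\beta=0.4$.
\end{remark}

Atoms can be handled by breaking ties at random. Call a policy \textit{randomized} if it may also depend on a uniform variable $\xi\in(0,1)$ independent of $(X,Y)$, and define the \textit{rank} of a unit by $U=(1-\xi)F(\mu-)+\xi F(\mu)$, where $F(\mu-)$ is the left limit.

\begin{corollary}[Arbitrary Risk Distributions]
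\label{cor:atoms}
Suppose that $0<\alpha<\beta$ and $\alpha+\beta<1$, and let $F$ be arbitrary. For some $d\in[\beta-\alpha,\beta]$, the policy $S^*=\one\{1-d-\alpha\leq U\leq 1-d\}$, $T^*=\one\{U>1-d\}$ exhausts both budgets and is optimal among randomized policies.
\end{corollary}

\subsection{Value of the Two Budgets}
\label{sec:value}

Write $V^*(\alpha,\beta)$ for the supremum in \eqref{eq:problem}. Step~2 also applies to a competitor with different budgets, and eliminating $\Delta$ between its two inequalities bounds the gain from changing them.

\begin{corollary}[Shadow Prices and Diminishing Returns]
\label{cor:value}
In the setting of Theorem~\ref{thm:main}, for all $\alpha',\beta'\geq0$,
\[
V^*(\alpha',\beta')\leq V^*(\alpha,\beta)
+\frac{q_\alpha(1-q_\beta)}{1-q_\beta+q_\alpha}\,(\alpha'-\alpha)
+\frac{q_\alpha}{1-q_\beta+q_\alpha}\,(\beta'-\beta).
\]
In particular, $V^*$ is jointly concave on the region $0<\alpha<\beta$, $\alpha+\beta<1$.
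\end{corollary}

The two coefficients are the marginal values obtained by differentiation in \cite[Theorems~2 and~3]{cortes2026}. They are also the multipliers that a duality proof would have to supply. The proof of Theorem~\ref{thm:main} does not use them.

\section{Discussion and Limitations}

Once the number of direct allocations is fixed, a policy faces two separate tasks: reaching as many vulnerable units as possible and wasting as little as possible. Each task is solved by taking the highest-risk units. The two solutions are nested, so one policy achieves both, and their difference is the screening band. This explains at once why the band has no gaps, why it lies below the directly allocated units, and why it touches them.

The argument relies on the assumptions of the model. Budgets hold in expectation, the risk is the true conditional probability, and screening reveals $Y$ without error. Under noisy screening, a reached vulnerable unit may go unserved and a screened unit may cause waste, so \eqref{eq:reach} and \eqref{eq:waste} would both change. We make no claim about that setting.

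\appendix

\section{Notation}
\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$\mu,\ F,\ F^{-1}$ & Risk, its distribution function, and its quantile function.\\
$\alpha,\ \beta$ & Budgets for screening and for allocation.\\
$S$ & Indicator of being screened.\\
$D=(1-S)T$ & Indicator of receiving the resource without screening.\\
$R=S+D$ & Indicator of being reached.\\
$V=\EE[\mu R]$ & Value of a policy.\\
$q_\alpha,\ q_\beta$ & Thresholds of $R^*$ and $D^*$; stars refer to the band policy.\\
$\Delta=\EE[D-D^*]$ & A competitor's excess of direct allocations.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:threshold} (Threshold Inequality)]
The product $(\mu-q)(A^*-A)$ is nonnegative. Its expectation is therefore nonnegative, and is zero only if the product vanishes almost surely.
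\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Optimal Screening)]
\textit{Step 1: Some band exhausts both budgets.} For $d\in[\beta-\alpha,\beta]$ we have $0<1-d-\alpha<1-d<1$. The function
\[
h(d)=d+\int_{1-d-\alpha}^{1-d}F^{-1}(u)\,du
\]
is continuous and satisfies $d\leq h(d)\leq d+\alpha$, because $0\leq F^{-1}\leq1$. Thus $h(\beta-\alpha)\leq\beta\leq h(\beta)$, and $h(d)=\beta$ for some $d$. Set $q_\alpha=F^{-1}(1-d-\alpha)$ and $q_\beta=F^{-1}(1-d)$. Since $F$ is continuous, $F(0)=0$, $F(q_\alpha)=1-d-\alpha$, and $F(q_\beta)=1-d$. This gives $0<q_\alpha<q_\beta<1$ and the first equation in \eqref{eq:budgets}. The second is $h(d)=\beta$ after the substitution $x=F^{-1}(u)$.

\textit{Step 2: Every competitor reaches less or wastes more.} Take any thresholds as in the statement. The band policy has $R^*=\one\{\mu\geq q_\alpha\}$ and $D^*=\one\{\mu>q_\beta\}$; call its value $V^*$. By \eqref{eq:budgets}, it satisfies the constraints in \eqref{eq:reach} and \eqref{eq:waste} with equality. Let $(S,T)$ be any feasible policy and put $\Delta=\EE[D-D^*]$. Proposition~\ref{prop:threshold} at $q_\alpha$, followed by \eqref{eq:reach}, gives
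\begin{equation}
\label{eq:first}
V^*-V=\EE[\mu(R^*-R)]\geq q_\alpha\,\EE[R^*-R]\geq-q_\alpha\Delta.
\end{equation}
The constraint \eqref{eq:waste}, followed by Proposition~\ref{prop:threshold} at $q_\beta$, gives
\begin{equation}
\label{eq:second}
V^*-V\geq\EE[(1-\mu)(D-D^*)]=\Delta+\EE[\mu(D^*-D)]\geq(1-q_\beta)\Delta.
\end{equation}
Hence $V\leq V^*$, by \eqref{eq:first} if $\Delta\leq0$ and by \eqref{eq:second} if $\Delta\geq0$.

\textit{Step 3: Equality determines the policy.} Suppose $V=V^*$. Since $q_\alpha>0$ and $q_\beta<1$, \eqref{eq:first} and \eqref{eq:second} force $\Delta=0$, so every inequality in them is an equality. As $\mu$ has no atoms, Proposition~\ref{prop:threshold} gives $R=R^*$ and $D=D^*$ almost surely, that is, $S=S^*$ and $(1-S)T=T^*$. In particular, all admissible thresholds have the same values $F(q_\alpha)=1-\EE[R]$ and $F(q_\beta)=1-\EE[D]$. Under full support, $F$ is strictly increasing on $[0,1]$, so the thresholds are unique.
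\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atoms} (Arbitrary Risk Distributions)]
We use the distributional transform~\cite{ruschendorf2009}: for any $F$, the rank $U$ is uniform on $(0,1)$ and $\mu=F^{-1}(U)$ almost surely. The choice of $d$ with $h(d)=\beta$ in Step~1 did not use continuity of $F$. For this $d$, the stated policy screens a mass $\alpha$ and spends $\EE[\mu S^*+D^*]=h(d)=\beta$. Since $F^{-1}$ is nondecreasing, $R^*$ and $D^*$ almost surely satisfy the hypothesis of Proposition~\ref{prop:threshold} at $q_\alpha=F^{-1}(1-d-\alpha)\geq0$ and $q_\beta=F^{-1}(1-d)\leq1$, respectively. Finally, \eqref{eq:reach} and \eqref{eq:waste} hold for randomized policies because $\EE[Y\mid X,\xi]=\mu$. Thus \eqref{eq:first} and \eqref{eq:second} hold as before and give $V\leq V^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value} (Shadow Prices and Diminishing Returns)]
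Let $V^*=V^*(\alpha,\beta)$. For a policy that is feasible under the budgets $(\alpha',\beta')$, the computations \eqref{eq:first} and \eqref{eq:second} give
\[
V^*-V\geq q_\alpha(\alpha-\alpha'-\Delta),\qquad V^*-V\geq\beta-\beta'+(1-q_\beta)\Delta.
\]
Multiply the first inequality by $1-q_\beta$ and the second by $q_\alpha$, and add them. The terms in $\Delta$ cancel, leaving
\[
(1-q_\beta+q_\alpha)(V^*-V)\geq q_\alpha(1-q_\beta)(\alpha-\alpha')+q_\alpha(\beta-\beta').
\]
Rearranging and taking the supremum over policies proves the bound. On the stated convex region, the value function is therefore the pointwise minimum of these affine upper bounds, and so it is concave.
\end{proof}

\end{document}
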